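# Sharp rates for the discrimination of extreme undersmoothing by the prediction and Sobolev errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A performance criterion for spline smoothing should seldom rate the interpolating spline as nearly optimal. Lukas (2014) proved an upper bound showing that this happens less often for the Sobolev error than for the prediction error. That bound assumes power laws for the bias and a Sobolev order equal to the order $m$ of the penalty. We determine the probabilities concerned up to a factor $e^{o(n)}$, for every integer Sobolev order $1\le r\le m$. We assume normal errors, a regression function in $W^{r,2}$ and a design with a continuous, positive limiting density. This sharpens the earlier bound and proves the accompanying conjecture about general orders.

We also compare the interpolant with the minimum of the realized error, in place of the minimum risk. For the prediction error, the probability of being within a factor $D>1$ of this minimum is $(1-1/D)^{n/2+o(n)}$, whatever the function and the error variance. For the Sobolev error it is at most $n^{-rn}e^{O(n)}$, and this order is attained for regular and random designs. Extensions are given to arbitrary interpolating estimators and, for $r>d/2$, to smoothing in $d$ dimensions.

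## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed with noise,
$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n\le 1 .$$
Write $H^j=W^{j,2}[0,1]$ and $|h|_j^2=\int_0^1(h^{(j)})^2dx$. The smoothing spline $f_\lambda$ minimizes
$$n^{-1}\sum_{i=1}^n(y_i-h(x_i))^2+\lambda|h|_m^2$$
over $H^m$; see Wahba (1990). We let $\lambda$ range over $[0,\infty]$. Thus $f_0$ is the natural interpolating spline, and $f_\infty$ is the least squares polynomial of degree less than $m$.

Let $G_n$ be the empirical distribution of the design and $G$ its limit. Put $\|h\|_G^2=\int h^2dG$, and define $\|h\|_{G_n}$ likewise. For an integer $1\le r\le m$, put $\|h\|_W^2=\|h\|_G^2+|h|_r^2$. The prediction error and the Sobolev error of order $r$ are
$$T(\lambda)=\|f_\lambda-f\|_{G_n}^2,\qquad W(\lambda)=\|f_\lambda-f\|_W^2 .$$

The Sobolev error with $r=m$ was used by Lukas et al. (2012) to assess parameter selection methods. Lukas (2014) asked how well each criterion exposes the most undersmoothed estimate $f_0$, and introduced the measures
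$$P_T=\Pr\big(T(0)\le D\min ET\big),\qquad P_W=\Pr\big(W(0)\le D\min EW\big),$$
where $D\ge1$ and the minima are over $\lambda$. Theorem 4 of that paper takes $r=m$ and assumes exact power laws for the squared biases. After approximating $W$ and the two minimum risks, it uses an inequality of Okamoto (1960) to obtain
$$\Big(\frac{P_W}{P_T}\Big)^{2/n}\le(1+o(1))\,\frac{\min EW}{d_0(\pi/e)^{2m}n^{2m}\,\min ET}.\tag{1}$$
The constant $d_0$ comes from an eigenvalue bound, and equals $1-\pi^2/18$ for cubic splines with equal spacing.

Three questions remain. First, (1) has no matching lower bound. Second, it was conjectured there that the Sobolev error is also superior when $f\in H^q$ and $r\le\min(q,m)$. Third, the simulations in that paper estimate the different quantities
$$Q_T=\Pr\big(T(0)\le D\min T\big),\qquad Q_W=\Pr\big(W(0)\le D\min W\big),$$
for which no theory was given. These say how often interpolation looks nearly best for the data at hand.

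Interpolation of noisy data has since received much attention. Rakhlin and Zhai (2019), Buchholz (2022) and Karhadkar et al. (2026) show that Sobolev interpolants of suitable orders are inconsistent with high probability. Yang (2025) bounds their expected error from below in stronger norms. Zhou et al. (2023) study the ratio of the ridgeless risk to the optimally tuned risk, and Zhu and Lu (2026) derive large deviations for the risk of high-dimensional ridgeless regression. These works do not evaluate the probabilities above, and we know of no improvement on (1).

We answer all three questions for normal errors, $f\in H^r$ and designs with a continuous, positive limiting density. Section 2 shows that $Q_T$ decays only exponentially, whereas $P_T$ decays faster than any exponential. Section 3 replaces (1) by an asymptotic equality for every $r$, and gives the corresponding result for $Q_W$. Section 4 evaluates the design factor in these results. Sections 5 and 6 treat other estimators and several variables.

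All limits are taken as $n\to\infty$ with $f$, $D$ and the error variance fixed. The letter $C$ denotes positive constants that do not depend on $n$, and $|\cdot|$ is the Euclidean norm.

## 2. The prediction error and extreme undersmoothing

### 2.1. An illustration

Let the errors be independent $N(0,\sigma^2)$ variables and let $n>m$. Let $A(\lambda)$ be the smoothing matrix, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the sampled polynomials of degree less than $m$. Since $\Pi A(\lambda)=\Pi$, no amount of smoothing removes $\Pi\varepsilon$. Hence $T(\lambda)\ge n^{-1}|\Pi\varepsilon|^2$ for every $\lambda$, while $T(0)=n^{-1}|\varepsilon|^2$. If $\beta_k$ denotes a Beta$(k/2,(n-k)/2)$ variable, it follows that
$$Q_T\ge\Pr\big(|\varepsilon|^2\le D|\Pi\varepsilon|^2\big)=\Pr(\beta_m\ge1/D).\tag{2}$$
For cubic splines the right-hand side is $(1-1/D)^{n/2-1}$. So the prediction error can miss extreme undersmoothing because every estimate is poor, an event that $P_T$ does not register.

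### 2.2. Asymptotic analysis

We use the following assumptions.

**Assumption A1.** The errors are independent $N(0,\sigma^2)$ variables.

**Assumption A2.** $G_n\to G$ weakly, and $G$ has a continuous, positive density $g$ on $[0,1]$.

**Assumption A3.** $f\in H^r$.

Assumption A2 covers both design cases of Lukas (2014). For a random design it holds almost surely, and probabilities and expectations are conditional on the design.

**Theorem 1.** *Suppose that A1–A3 hold.*

*(a) If $D\ge1$, then $P_T^{2/n}\sim eD\min ET/\sigma^2\to0$.*

*(b) If $D>1$, then $Q_T^{2/n}\to1-1/D$.*

**Proof.** See the Appendix.

Part (a) is essentially contained in Theorem 3 of Lukas (2014), and is included for comparison. Part (b) shows that (2) has the correct exponential rate. For the value $D=1.5$ used in the earlier simulations, $Q_T=3^{-n/2+o(n)}$. The effects of $f$ and $\sigma$ seen in those simulations can therefore enter only through the subexponential factor.

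## 3. The Sobolev error and extreme undersmoothing

### 3.1. An illustration

Take $m=r=1$, $f=0$ and $x_i=(i-1)/(n-1)$. Then $W(0)\ge(n-1)\sum(\varepsilon_{i+1}-\varepsilon_i)^2$. A common shift of the errors again makes every estimate poor. However, $W(0)$ is of order one only if the differences of the errors are also of order $1/n$. This suggests a probability near $n^{-n}$, which the results below confirm.

### 3.2. Asymptotic analysis

Let $\mathcal S_n$ be the space of natural splines of degree $2m-1$ with knots $x_i$, and let $Sv\in\mathcal S_n$ interpolate $v\in\mathbb R^n$. Define a symmetric matrix $M$ and two numbers by
$$v^TMv=\|Sv\|_W^2,\qquad \rho_n=\det(nM)^{1/n},\qquad \delta_n=\min_{s\in\mathcal S_n}\|s-f\|_W .$$
The design factor $\rho_n$ does not depend on $f$ or $\sigma$. Section 4 shows that it is at least of order $n^{2r}$.

**Theorem 2.** *Suppose that A1–A3 hold, $1\le r\le m$ and $D\ge1$. Then*
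$$P_W^{2/n}\sim\frac{e\,(D\min EW-\delta_n^2)}{\sigma^2\rho_n},\qquad \Big(\frac{P_W}{P_T}\Big)^{2/n}\sim\frac{\min EW-\delta_n^2/D}{\rho_n\min ET}.\tag{3}$$
*The last expression is $o(n^{1-2r})$. In particular, $P_W\le n^{-(r-1/2)n}P_T$ for all large $n$.*

**Proof.** See the Appendix.

Since $H^q\subset H^r$ for $q\ge r$, this proves the conjecture of Lukas (2014) for all integer orders $1\le r\le\min(q,m)$. The bias assumptions and the approximations behind (1) are not needed.

**Remark 1.** In Lukas (2014) the risks are minimized over $\lambda\ge\alpha_n$, where $\alpha_n\to0$. Theorems 1(a) and 2 hold with the same proofs under that convention.

The measure $Q_W$ is harder, because its threshold depends on the errors. For $0<\lambda<\infty$, let $L_\lambda v$ minimize $\|v-h\|_G^2+\lambda|h|_m^2$ over $h\in H^m$. Let $L_\infty$ be the $L^2(G)$ projection onto the polynomials of degree less than $m$. For $\zeta\in H^r$ put
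$$\psi(\zeta)=\inf_{0<\lambda\le\infty}\|L_\lambda(f+\zeta)-f\|_W^2 .$$
This is the smallest error achievable from continuous data contaminated by $\zeta$. Define
$$\Gamma=\sup_{\zeta\in H^r}\big(D\psi(\zeta)-\|\zeta\|_W^2\big)\exp\big(-\|\zeta\|_G^2/\sigma^2\big).$$

**Theorem 3.** *Suppose that A1–A3 hold, $1\le r\le m$ and $D>1$. Then $0<\Gamma<\infty$ and*
$$Q_W^{2/n}\sim\frac{e\Gamma}{\sigma^2\rho_n},\qquad \Big(\frac{Q_W}{Q_T}\Big)^{2/n}\sim\frac{eD\Gamma}{(D-1)\sigma^2\rho_n}.\tag{4}$$
*Both expressions are $O(n^{-2r})$. Moreover,*
$$\frac{\Gamma}{D-1}\ge\max\Big\{\frac{\sigma^2}{e},\ \|f\|_W^2e^{-\|f\|_G^2/\sigma^2}\Big\},$$
*and, if $r=m$, then $\Gamma/(D-1)\le\sigma^2/e+\|f-L_\infty f\|_W^2$.*

**Proof.** See the Appendix.

Thus $Q_W$ decays faster than any exponential, while $Q_T$ does not. The roughness of $f$ affects the constant $\Gamma$ but not the power of $n$ in (4). We have no closed form for $\Gamma$ in general. If $r=m$ and $f$ is a polynomial of degree less than $m$, the bounds coincide and $Q_W^{2/n}\sim(D-1)/\rho_n$.

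## 4. Explicit rates

Let $\Lambda=\int_0^1g\log g\,dx\ge0$. For $k\ge1$ define
$$\Phi_k(\theta)=\sum_{j\in\mathbb Z}\Big(\frac{\sin(\theta/2)}{\theta/2+\pi j}\Big)^{2k},\qquad \gamma_k=\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\log\Phi_k\,d\theta\Big).$$
The function $\Phi_k$ is the positive trigonometric polynomial familiar from cardinal spline interpolation (Schoenberg, 1973). The first three constants are $\gamma_1=1$, $\gamma_2=6(2-\sqrt3)\approx1.608$ and $\gamma_3\approx2.227$.

Call a design *regular* if $n(G(x_i)-G(x_{i-1}))\to1$ uniformly for $2\le i\le n$.

**Theorem 4.** *Suppose that A2 holds and $1\le r\le m$.*

*(a) For every such design, $\liminf n^{-2r}\rho_n\ge\gamma_re^{(2r-1)\Lambda}$.*

*(b) For a regular design,*
$$n^{-2r}\rho_n\to\frac{\gamma_m^2}{\gamma_{2m-r}}\,e^{(2r-1)\Lambda}.$$

*(c) For an ordered random sample from $G$, the limit in (b) holds in probability with each $\gamma_k$ replaced by a constant $\gamma_k^*\in[\gamma_k,\infty)$, defined in (12), that depends only on $k$.*

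**Proof.** See the Appendix.

When $r=m$, regular designs attain the bound in (a). For regular designs, and in probability for random designs, Theorems 1, 3 and 4 give
$$\log Q_T=\tfrac n2\log(1-1/D)+o(n),\qquad \log Q_W=-rn\log n+O(n).$$

For cubic splines with equal spacing, $\rho_n\sim\gamma_2n^4$ if $r=2$, and $\rho_n\sim(\gamma_2^2/\gamma_3)n^2$ if $r=1$. In the first case, (1) has $(1-\pi^2/18)(\pi/e)^4\approx0.806$ in place of $\gamma_2\approx1.608$. The bound that (1) gives for $P_W/P_T$ is therefore too large by a factor of at least $1.99^{n/2}$ for large $n$.

## 5. Extension to other estimators

The upper bounds do not depend on the spline structure. The next result is nonasymptotic and allows nonlinear estimators. Here $G$ serves only to define the norm.

**Theorem 5.** *Suppose that A1 and A3 hold and that $G$ has a continuous, positive density. Let $x_1,\dots,x_n$ be any distinct points of $[0,1]$, and let $\hat f\in H^r$ be any estimator with $\hat f(x_i)=y_i$ for all $i$. Then, for all $t>0$,*
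$$\Pr\big(\|\hat f-f\|_W^2\le t\big)\le Cn^{r(2r-1)/2}\Big(\frac{e\,t}{\gamma_r\sigma^2n^{2r}}\Big)^{n/2},$$
*where $C$ depends only on $r$ and $G$. For uniform $G$, the constant $\gamma_r$ cannot be increased.*

**Proof.** See the Appendix.

## 6. Extension to multivariate smoothing

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, and let $r,m$ be integers with $d/2<r\le m$. Put $H^j=W^{j,2}(\Omega)$ and
$$|h|_j^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\int_\Omega(\partial^\alpha h)^2dx .$$
The penalty may be $|h|_m^2$ or its thin-plate version, integrated over $\mathbb R^d$. The operators $L_\lambda$ are defined with the same penalty, and $Sv$ is the interpolant with the smallest penalty.

**Theorem 6.** *Suppose that A1 and A3 hold, the design points in $\Omega$ are distinct, and $G_n\to G$ weakly, where $G$ has a density on $\Omega$ bounded above and away from zero. Then Theorem 1, (3) and (4) remain valid, with $0<\Gamma<\infty$ and $\rho_n\ge C^{-1}n^{2r/d}$. Consequently, for $D>1$,*
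$$(P_W/P_T)^{2/n}=o(n^{1-2r/d}),\qquad (Q_W/Q_T)^{2/n}=O(n^{-2r/d}).$$
*The second order is attained if $r=m$ and the design points are at least $C^{-1}n^{-1/d}$ apart.*

**Proof.** See the Appendix.

The multivariate comparison in Section 6 of Lukas (2014) takes $r=m>3d/2$ and $f\in H^{2m}$ with natural boundary conditions. Theorem 6 needs none of these restrictions.

## Appendix

For continuous $v$, let $L_{n,\lambda}v\in\mathcal S_n$ be the smoothing spline for the data $v(x_i)$. Two facts are used repeatedly.

- Closed balls of $H^r$ are compact in the uniform norm, and on them weak and uniform convergence coincide.
- Under A2, $\int h\,dG_n\to\int h\,dG$ uniformly over compact sets of continuous functions $h$.

The first lemma collects approximation facts of a standard kind; compare Cox (1984).

**Lemma 1.** *Suppose that A1 and A2 hold.*

*(a) For large $n$, $\|h\|_{H^m}^2\le C(\|h\|_{G_n}^2+|h|_m^2)$ for all $h\in H^m$.*

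*(b) Let continuous functions $v_n$ converge uniformly to $v$, and let $\lambda_n\to\lambda$. If $0<\lambda\le\infty$, then $L_{n,\lambda_n}v_n\to L_\lambda v$ in $H^m$. If $\lambda=0$, then $\|L_{n,\lambda_n}v_n-v\|_{G_n}\to0$.*

*(c) If $v\in H^r$, then $L_\lambda v\to v$ in $H^r$ as $\lambda\to0$.*

*(d) For fixed $0<\lambda<\infty$, $\operatorname{tr}A(\lambda)=O(1)$ and $E\|f_\lambda-Ef_\lambda\|_{H^m}^2=O(1/n)$.*

**Proof.** (a) The inequality holds with $G$ in place of $G_n$, and $\|h\|_{G_n}^2-\|h\|_G^2\to0$ uniformly on the unit ball of $H^m$.

(b) Put $h_n=L_{n,\lambda_n}v_n$. If $0<\lambda<\infty$, then $h_n$ solves
$$\int h_nk\,dG_n+\lambda_n\int h_n^{(m)}k^{(m)}dx=\int v_nk\,dG_n\qquad(k\in H^m).\tag{5}$$
The bilinear forms on the left converge in norm to a coercive form, and the functionals on the right converge in norm. Hence the solutions converge.

If $\lambda=\infty$, comparison with $h=0$ shows that $\|h_n\|_{G_n}$ is bounded and $|h_n|_m\to0$. By (a), every subsequence has a further subsequence converging in $H^m$ to a polynomial of degree less than $m$. The residual $v_n-h_n$ is $G_n$-orthogonal to such polynomials, so the limit is $L_\infty v$.

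If $\lambda=0$, use the fact that $I-A(\lambda_n)$ is a contraction. For any $w\in H^m$ this gives
$$\|h_n-v_n\|_{G_n}\le\|v_n-w\|_\infty+\lambda_n^{1/2}|w|_m .$$
Now take $w$ uniformly close to $v$.

(c) For $v\in H^m$ we have $\|L_\lambda v-v\|_G^2+\lambda|L_\lambda v|_m^2\le\lambda|v|_m^2$. So $L_\lambda v\to v$ weakly in $H^m$ with $|L_\lambda v|_m\le|v|_m$, and the convergence is therefore strong. The operators $L_\lambda$ are uniformly bounded on $L^2$ and on $H^m$. They are then uniformly bounded on $H^r$, which is an interpolation space between the two (Adams and Fournier, 2003). Since $H^m$ is dense in $H^r$, (c) follows.

(d) We have $f_\lambda=n^{-1}\sum y_ik_i$, where $k_i$ represents evaluation at $x_i$ with respect to the form in (5). By (a), $\|k_i\|_{H^m}\le C$. The two quantities in (d) equal $n^{-1}\sum k_i(x_i)$ and $\sigma^2n^{-2}\sum\|k_i\|_{H^m}^2$. ∎

Under A3, Lemma 1 gives $EW(\lambda)\to\|L_\lambda f-f\|_W^2$ for fixed $\lambda\in(0,\infty)$, and this limit tends to zero with $\lambda$. Also $T\le CW$ by the Sobolev embedding, and $T(\lambda)\ge n^{-1}|\Pi\varepsilon|^2$. Hence
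$$m\sigma^2/n\le\min ET\le C\min EW\to0.\tag{6}$$

Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$. By Stirling's formula, $\omega_n^{2/n}\le2\pi e/n$ and $\omega_n^{2/n}\sim2\pi e/n$.

**Proof of Theorem 1.** Bounding the normal density on a ball gives
$$e^{-nt/(2\sigma^2)}\le\frac{\Pr(T(0)\le t)}{\omega_n\,(nt/(2\pi\sigma^2))^{n/2}}\le1.\tag{7}$$
Part (a) follows from (6) and (7).

For fixed $k$ and $0<b<1$, we have $\Pr(\beta_k\ge b)^{2/n}\to1-b$. This is because the density of $\beta_k$ is proportional to $x^{k/2-1}(1-x)^{(n-k)/2-1}$, with a normalizing constant of polynomial order in $n$. So (2) gives the lower bound in (b).

For the upper bound, fix $0<\eta<D^{-1/2}/2$. By Lemma 1, there is a fixed $\lambda\in(0,\infty)$ with $\|Ef_\lambda-f\|_{G_n}\le\eta^2$ for large $n$. There is also a fixed $k$ such that at most $k$ eigenvalues of $A(\lambda)$ exceed $\eta$. All the eigenvalues lie in $[0,1]$. Let $\Pi_k$ project onto the $k$ leading eigenvectors. If $T(0)\ge\eta^2$, then
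$$(nT(\lambda))^{1/2}\le|A(\lambda)\varepsilon|+n^{1/2}\eta^2\le|\Pi_k\varepsilon|+2\eta|\varepsilon| .$$
If also $T(0)\le D\min T$, then $|\Pi_k\varepsilon|\ge(D^{-1/2}-2\eta)|\varepsilon|$. Using (7) for the event $T(0)<\eta^2$, we obtain
$$\limsup Q_T^{2/n}\le\max\big\{e\eta^2/\sigma^2,\ 1-(D^{-1/2}-2\eta)^2\big\}.$$
Let $\eta\to0$. ∎

**Proof of Theorem 2.** The function $u=f_0-f$ lies in the $n$-dimensional affine space $\mathcal U_n=\mathcal S_n-f$, and $u(x_i)=\varepsilon_i$. Let $\nu_n$ be the volume on $\mathcal U_n$ induced by $\|\cdot\|_W$, divided by $\omega_n$. A ball of $H^r$ with squared radius $t$ then meets $\mathcal U_n$ in a set of measure at most $t^{n/2}$, with equality if its centre lies in $\mathcal U_n$.

The map $\varepsilon\mapsto u$ has Jacobian $(\det M)^{1/2}$. Therefore
$$\Pr(u\in\mathcal E)=\kappa_n\int_{\mathcal E}\exp\Big(-\frac{n\|u\|_{G_n}^2}{2\sigma^2}\Big)d\nu_n(u),\qquad \kappa_n^{2/n}\sim\frac e{\sigma^2\rho_n},\tag{8}$$
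where $\kappa_n=\omega_n(2\pi\sigma^2)^{-n/2}(\det M)^{-1/2}$.

For $t>\delta_n^2$, the set $\{u\in\mathcal U_n:\|u\|_W^2\le t\}$ is a ball of squared radius $t-\delta_n^2$. On it, $\|u\|_{G_n}^2\le Ct$. Hence
$$e^{-Cnt}\le\frac{\Pr(W(0)\le t)}{\kappa_n(t-\delta_n^2)^{n/2}}\le1.\tag{9}$$

Take $t=D\min EW$. This tends to zero by (6). It exceeds $\delta_n^2$, because $Ef_\lambda\in\mathcal S_n$ and $f_\lambda$ has positive variance for every $\lambda$ in the compact range $[0,\infty]$. Now (3) follows from (9) and Theorem 1(a). The remaining claims follow from (6) and Theorem 4(a), which is proved independently below. ∎

For $u\in H^r$ put $\psi_n(u)=\min_\lambda\|L_{n,\lambda}(f+u)-f\|_W^2$. When $u=f_0-f$, this equals $\min W$.

**Lemma 2.** *Suppose that A2 and A3 hold, and that $u_n\to\zeta$ weakly in $H^r$, possibly along a subsequence. Then $\psi_n(u_n)\to\psi(\zeta)$. Also $\psi(\zeta)\le\|\zeta\|_W^2$.*

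**Proof.** The last claim follows from Lemma 1(c). Lemma 1(b), with $\lambda$ fixed, gives $\limsup\psi_n(u_n)\le\psi(\zeta)$.

For the reverse inequality, let $\lambda_n$ attain $\psi_n(u_n)$, and put $w_n=L_{n,\lambda_n}(f+u_n)-f$. This sequence is bounded in $H^r$. Pass to a subsequence along which the lower limit of $\|w_n\|_W^2$ is attained, $\lambda_n\to\lambda\in[0,\infty]$, and $w_n\to w$ weakly.

If $\lambda>0$, Lemma 1(b) gives $w=L_\lambda(f+\zeta)-f$. If $\lambda=0$, it gives $\|w-\zeta\|_G=0$, so $w=\zeta$. In both cases $\liminf\|w_n\|_W^2\ge\|w\|_W^2\ge\psi(\zeta)$. ∎

**Proof of Theorem 3.** We first bound $\Gamma$. The function $L_\lambda f-f$ has $G$-mean zero, so it is $W$-orthogonal to constants. With Lemma 1(c), this gives $\psi(\zeta)=\sigma^2$ for the constant function $\zeta=\sigma$. Clearly $\psi(-f)=\|f\|_W^2$. These two choices give the lower bound.

Taking $\lambda=\infty$ gives $\psi(\zeta)\le C(1+\|\zeta\|_G^2)$, so $\Gamma<\infty$. If $r=m$, then $L_\infty\zeta$ is $W$-orthogonal to $f-L_\infty f$, and so
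$$\psi(\zeta)\le\|\zeta\|_G^2+\|f-L_\infty f\|_W^2 .$$
Since $D\psi(\zeta)-\|\zeta\|_W^2\le(D-1)\psi(\zeta)$, the upper bound follows.

The event defining $Q_W$ is $\mathcal E_n=\{u\in\mathcal U_n:\|u\|_W^2\le D\psi_n(u)\}$. Let $I_n$ be the integral in (8) over $\mathcal E_n$. We show that $I_n^{2/n}\to\Gamma$. The argument follows the pattern of the Laplace–Varadhan method (Dembo and Zeitouni, 1998), with the volumes of balls supplying an extra factor. Fix $\eta>0$.

*Large $u$.* Taking $\lambda=\infty$ and using Lemma 1(a), we find that $\|u\|_W^2\le C_1(1+\|u\|_{G_n}^2)$ on $\mathcal E_n$ for large $n$. The shell $j\le\|u\|_W^2<j+1$ thus contributes at most $a_j^{n/2}$ to $I_n$, where
$$a_j=(j+1)\exp\big((1-j/C_1)/\sigma^2\big).$$
Choose an integer $B$ with $\sum_{j\ge B}a_j\le\eta$. The part of $\mathcal E_n$ outside $\mathcal B=\{u\in H^r:\|u\|_W^2\le B\}$ then contributes at most $\eta^{n/2}$.

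*Upper bound.* By Lemma 2, each $\zeta\in\mathcal B$ has a weak neighbourhood $U_\zeta$ in $\mathcal B$ such that, for all large $n$ and all $u\in U_\zeta$,
$$|\psi_n(u)-\psi(\zeta)|\le\eta,\qquad \big|\|u\|_{G_n}^2-\|\zeta\|_G^2\big|\le\eta,\qquad |\langle u-\zeta,\zeta\rangle_W|\le\eta.\tag{10}$$
Otherwise, since the weak topology on $\mathcal B$ is metrizable, some subsequence converging weakly to $\zeta$ would violate (10). For $u\in U_\zeta\cap\mathcal E_n$,
$$\|u-\zeta\|_W^2=\|u\|_W^2-\|\zeta\|_W^2-2\langle u-\zeta,\zeta\rangle_W\le D\psi(\zeta)-\|\zeta\|_W^2+(D+2)\eta .$$
So $U_\zeta\cap\mathcal E_n$ lies in a ball with this squared radius. Its contribution to $I_n$ is at most $[(\Gamma+(D+2)\eta)e^{\eta/\sigma^2}]^{n/2}$. Finitely many of the sets $U_\zeta$ cover $\mathcal B$. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup I_n^{2/n}\le\Gamma$.

*Lower bound.* Choose $\zeta$ and $t$ with $0<t<D\psi(\zeta)-\|\zeta\|_W^2$. By Lemma 1(b) and (c), there are $\zeta_n\in\mathcal U_n$ with $\|\zeta_n-\zeta\|_W\to0$. Let $w_n$ be uniformly distributed on the centred ball of $\mathcal S_n$ with squared radius $t$.

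For every $\phi\in H^r$, symmetry gives $E\langle w_n,\phi\rangle_W^2\le t\|\phi\|_W^2/n$. Hence, with $B$ large enough, $u=\zeta_n+w_n$ lies in $U_\zeta$ with probability tending to one. In that case (10) gives, for small $\eta$ and large $n$,
$$\|u\|_W^2\le t+o(1)+\|\zeta\|_W^2+2\eta\le D(\psi(\zeta)-\eta)\le D\psi_n(u).$$
Thus $U_\zeta\cap\mathcal E_n$ has measure at least $t^{n/2}/2$, and
$$\liminf I_n^{2/n}\ge t\exp\big(-(\|\zeta\|_G^2+\eta)/\sigma^2\big).$$
Let $\eta\to0$ and take the supremum over $t$ and $\zeta$.

Now (4) follows from (8) and Theorem 1(b), and the order $O(n^{-2r})$ follows from Theorem 4(a). ∎

We turn to the design factor. Put $p_k(x,t)=(x-t)_+^{k-1}/(k-1)!$, where $p_1(x,t)$ is the indicator of $t<x$. For a vector $\Delta$ of positive gaps with partial sums $z_i$, define the symmetric matrix $K_k(\Delta)$ by
$$c^TK_k(\Delta)c=\int_0^\infty\Big(\sum_ic_i\,p_k(z_i,t)\Big)^2dt,$$
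and put $V_k(\Delta)=\det K_k(\Delta)$. Call a sequence of symmetric matrices *tame* if their eigenvalues lie in $[n^{-C},n^C]$.

**Lemma 3.** *(a) Let $X$ and $Y$ be tame $n\times n$ matrices with $c^TYc\le c^TXc\le(1+\eta)c^TYc$ on a subspace of codimension at most $J$. Then*
$$|\log\det X-\log\det Y|\le n\eta+O(J\log n).$$

*(b) If $\Delta$ has at most $n$ entries, all in $[n^{-C},n^C]$, then $K_k(\Delta)$ is tame.*

**Proof.** (a) The eigenvalues of $Y^{-1}X$ lie in $[n^{-2C},n^{2C}]$. By the minimax principle, all but $2J$ of them lie in $[1,1+\eta]$.

(b) The trace gives the upper bound. For the lower bound, a sum $\phi$ of disjoint smooth bumps can be chosen to vanish near $0$ and satisfy $\phi(z_i)=c_i$, with $\int(\phi^{(k)})^2\le C(\min\Delta_i)^{1-2k}|c|^2$. Taylor's formula gives
$$|c|^2=\int_0^\infty\phi^{(k)}(t)\sum_ic_i\,p_k(z_i,t)\,dt,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

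The next lemma uses the composition formula for determinants (Karlin, 1968). The link between spline determinants and volumes of interlacing polytopes is known; see Olshanski (2013).

**Lemma 4.** *Let $\Delta\in(0,\infty)^n$ have mean $\bar\Delta$, and let $\mathbf 1_n=(1,\dots,1)$.*

*(a) For concatenated gap vectors, $V_k(\Delta,\Delta')\ge V_k(\Delta)V_k(\Delta')$.*

*(b) The function $V_k^{1/((2k-1)n)}$ is homogeneous of degree one, concave, and nondecreasing in each gap.*

*(c) $V_k(\mathbf 1_n)^{1/n}\to1/\gamma_k$.*

*(d) $V_k(\Delta)\le(\bar\Delta^{2k-1}/\gamma_k)^n$.*

**Proof.** (a) Split the integral at $z_n$. Then $K_k(\Delta,\Delta')$ is the sum of $\operatorname{diag}(0,K_k(\Delta'))$ and a positive semidefinite matrix with leading block $K_k(\Delta)$. The Schur complement of that block is therefore at least $K_k(\Delta')$.

(b) Write $s\prec z$ if $0\le s_1\le z_1\le s_2\le\dots\le s_n\le z_n$. For increasing positive vectors, $\det[p_1(z_i,s_j)]$ is almost everywhere the indicator of $s\prec z$. The composition formula states that
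$$\det\Big[\int\phi_i\chi_j\Big]=\int_{s_1<\dots<s_n}\det[\phi_i(s_l)]\,\det[\chi_j(s_l)]\,ds .$$
Apply it to $K_k(\Delta)$, and then repeatedly to $p_l(x,t)=\int_0^\infty p_1(x,s)p_{l-1}(s,t)\,ds$. This shows that $V_k(\Delta)$ is the volume of
$$\mathcal P(\Delta)=\{(s^1,\dots,s^{2k-1}):z\succ s^1\succ\dots\succ s^k\prec\dots\prec s^{2k-1}\prec z\}\subset\mathbb R^{(2k-1)n}.$$

The defining inequalities are linear and homogeneous in $(\Delta,s)$. Hence $\mathcal P(a\Delta)=a\mathcal P(\Delta)$ for $a>0$, and $\mathcal P(\Delta)+\mathcal P(\Delta')\subset\mathcal P(\Delta+\Delta')$. The Brunn–Minkowski inequality says that the $N$th root of volume in $\mathbb R^N$ is superadditive under sums of convex bodies (Gardner, 2002). So the function in (b) is homogeneous, superadditive and positive. Being also continuous, it is concave and nondecreasing.

(c) Let $\nabla$ be the backward difference matrix, which has determinant one. Let $N_k$ be the cardinal B-spline supported on $[0,k]$. The matrix $\nabla^kK_k(\mathbf 1_n)(\nabla^k)^T$ is tame and has entries $\int_0^\infty N_k(i-t)N_k(j-t)\,dt$.

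Unless both $i<k$ and $j<k$, these entries agree with those of the Toeplitz matrix $Y$ with symbol $\Phi_k$. Szegő's theorem for a positive continuous symbol says that $(\det Y)^{1/n}$ tends to the geometric mean of the symbol (Grenander and Szegő, 1958). This mean is $1/\gamma_k$. Now apply Lemma 3(a).

(d) For $0\le j<n$, let $\Delta^{(j)}$ consist of $N+1$ copies of the $j$th cyclic shift of $\Delta$. It contains $N$ consecutive copies of $\Delta$, with each gap left over once. By (a),
$$V_k(\Delta^{(j)})\ge V_k(\Delta)^N\prod_iV_k(\Delta_i).$$
The average of the $\Delta^{(j)}$ is $\bar\Delta\mathbf 1_{n(N+1)}$. By (b), the same lower bound holds for $V_k(\bar\Delta\mathbf 1_{n(N+1)})$. Take $N$th roots, let $N\to\infty$, and use (c). ∎

**Proof of Theorem 4.** (a) Let $K$ be the matrix of the reproducing kernel of $(H^r,\|\cdot\|_W)$ at the design points. The smallest value of $\|h\|_W^2$ among interpolants of $v$ is $v^TK^{-1}v$. Hence $M\ge K^{-1}$ and $\rho_n\ge n(\det K)^{-1/n}$.

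Let $I$ be an interval with endpoints $a<b$ that contains $n_I\ge1$ design points, and let $K_I$ be the corresponding principal submatrix. Then
$$c^TK_Ic=\sup_{\|h\|_W\le1}\Big(\sum c_ih(x_i)\Big)^2 .$$
Put $\phi(t)=\sum c_i\,p_r(x_i,t)$ and $\mu_l=\sum c_i(x_i-a)^l/l!$. Taylor's formula gives
$$\sum c_ih(x_i)=\sum_{l<r}\mu_lh^{(l)}(a)+\int_a^bh^{(r)}\phi\,dt,$$
and $|h^{(l)}(a)|\le C\|h\|_W$ for $l<r$. For $t<a$ we have $\phi(t)=\sum_{l<r}\mu_l(a-t)^{r-1-l}/(r-1-l)!$. By scaling,
$$\sum_{l<r}\mu_l^2\le Cn^{2r-1}\int_{a-1/n}^a\phi^2dt .$$

Let $\Delta$ be the gaps of the points in $I$, measured from the origin $a-1/n$. We have shown that $K_I\le Cn^{2r-1}K_r(\Delta)$. We have also shown that $c^TK_Ic\le c^TK_r(\Delta)c$ when all the $\mu_l$ vanish, which defines a subspace of codimension at most $r$. The minimax principle and Lemma 4(d) give
$$\det K_I\le Cn^{r(2r-1)}\bigg[\frac1{\gamma_r}\Big(\frac{b-a+1/n}{n_I}\Big)^{2r-1}\bigg]^{n_I}.\tag{11}$$

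Partition $[0,1]$ into $J$ equal intervals. Fischer's inequality gives $\det K\le\prod_I\det K_I$, and $n_I/n\to G(I)$. Therefore
$$\liminf\log(n^{-2r}\rho_n)\ge\log\gamma_r+(2r-1)\sum_IG(I)\log(JG(I)).$$
The sum tends to $\Lambda$ as $J\to\infty$.

(b) and (c). Put $x_0=x_1-1/(ng(x_1))$ for a regular design and $x_0=0$ for a random one. Let $\Delta_i=x_i-x_{i-1}$. Uniformly in $i$,
$$\Delta_i=(1+o(1))\frac{\xi_i}{ng(x_i)},\qquad G(x_i)=\frac in+o(1).$$
For a regular design, $\xi_i=1$. For a random design, the usual representation of uniform spacings lets us take the $\xi_i$ to be independent standard exponential variables, and all limits below are in probability. In both cases $\min\Delta_i\ge n^{-3}$ with probability tending to one, so Lemma 3(b) applies.

By Lemma 4(a), $\log V_k$ is superadditive along the sequence $(\xi_i)$. For exponential $\xi_i$, Lemma 4(a) and (d) show that $\log V_k(\xi_1,\dots,\xi_\ell)$ is integrable, with mean at most $-\ell\log\gamma_k$. Kingman's (1973) theorem for stationary ergodic superadditive sequences then gives
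$$\ell^{-1}\log V_k(\xi_1,\dots,\xi_\ell)\to\sup_{\ell\ge1}\ell^{-1}E\log V_k(\xi_1,\dots,\xi_\ell)=:-\log\gamma_k^*\tag{12}$$
almost surely, with $\gamma_k\le\gamma_k^*<\infty$. Write $\tilde\gamma_k$ for $\gamma_k$ in the regular case and for $\gamma_k^*$ in the random case.

*Step 1.* We show that
$$V_k(\Delta)^{1/n}\sim(ne^\Lambda)^{1-2k}/\tilde\gamma_k.\tag{13}$$
Divide the indices into $J$ consecutive blocks of sizes $n_j=n/J+O(1)$, with gap vectors $\Delta^{[j]}$. Suppose that each block of $c$ annihilates the polynomials of degree less than $k$ at its design points. The functions $\sum_{i\in\text{block}}c_i\,p_k(x_i,\cdot)$ then have disjoint supports, each lying between the first and last points of its block. On this subspace, of codimension at most $kJ$, the forms of $K_k(\Delta)$ and $\operatorname{diag}(K_k(\Delta^{[j]}))$ agree. By Lemma 3,
$$\log V_k(\Delta)=\sum_j\log V_k(\Delta^{[j]})+O(J\log n).$$

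Put $g_j=g(G^{-1}(j/J))$. On block $j$ we have $|\log(ng_j\Delta_i/\xi_i)|\le\eta_J+o(1)$, where $\eta_J\to0$ as $J\to\infty$. Monotonicity and homogeneity of $V_k$, with Lemma 4(c) or (12), give
$$n_j^{-1}\log V_k(\Delta^{[j]})=-\log\tilde\gamma_k-(2k-1)\log(ng_j)+O(\eta_J)+o(1).$$
Sum over the blocks. Since $J^{-1}\sum_j\log g_j\to\Lambda$ as $J\to\infty$, we obtain (13).

*Step 2.* Write $K_k=K_k(\Delta)$. Let $c$ annihilate the polynomials of degree less than $2m$, and put
$$s(t)=(-1)^m\sum_ic_i\,p_{2m}(x_i,t).$$
This spline vanishes outside $[x_1,x_n]$, so $s\in\mathcal S_n$. Since $s^{(m)}=\sum c_i\,p_m(x_i,\cdot)$, Taylor's formula at $x_0$ shows that the vector of values $s(x_i)$ is $K_mc$. Since $s^{(r)}=\pm\sum c_i\,p_{2m-r}(x_i,\cdot)$, we get
$$c^TK_mMK_mc=\|s\|_W^2=c^TK_{2m-r}c+\|s\|_G^2 .$$

Impose the further conditions $s(j/J)=0$ for $1\le j\le J$. Poincaré's inequality then gives
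$$\|s\|_G^2\le CJ^{-2}|s|_1^2\le CJ^{-2}|s|_r^2=CJ^{-2}c^TK_{2m-r}c .$$

The matrix $M$ is tame. Indeed, $n^{-1}|v|^2\le C\|Sv\|_W^2$ by the Sobolev embedding. Conversely, Lemma 1(a) and comparison of $Sv$ with a sum of disjoint bumps give $\|Sv\|_W^2\le C(\min\Delta_i)^{1-2m}|v|^2$.

Apply Lemma 3(a) to $K_mMK_m$ and $K_{2m-r}$. Letting $n\to\infty$ and then $J\to\infty$ gives
$$\log\det M=\log V_{2m-r}(\Delta)-2\log V_m(\Delta)+o(n).$$
Substituting (13), we find $\rho_n\sim n\,(ne^\Lambda)^{2r-1}\tilde\gamma_m^2/\tilde\gamma_{2m-r}$. ∎

**Proof of Theorem 5.** The function $\hat f-f$ interpolates $\varepsilon$, so $\|\hat f-f\|_W^2\ge\varepsilon^TK^{-1}\varepsilon$. Bounding the normal density by its maximum gives
$$\Pr(\varepsilon^TK^{-1}\varepsilon\le t)\le\omega_n\Big(\frac t{2\pi\sigma^2}\Big)^{n/2}(\det K)^{1/2}.$$
Now use $\omega_n^{2/n}\le2\pi e/n$ and (11) with $I=[0,1]$. The derivation of (11) placed no condition on the design.

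For the last claim, take equal spacing, $m=r$, $f=0$, $\hat f=f_0$ and $t=1/n$. By (9) and Theorem 4(b), the probability raised to the power $2/n$ is asymptotic to $et/(\gamma_r\sigma^2n^{2r})$. ∎

**Proof of Theorem 6.** We use Stein's (1970) extension operator, which is bounded from $W^{j,2}(\Omega)$ to $W^{j,2}(\mathbb R^d)$ for every $j$.

Restricted to $\Omega$, the thin-plate spline minimizes the criterion whose penalty is the least thin-plate energy of an extension of $h$. This penalty is a quadratic form equivalent to $|h|_m^2$. To see this, subtract from $h$ its best approximation by polynomials of degree less than $m$, extend the remainder, and add the polynomial back.

Apart from their appeals to Theorem 4(a), the proofs of Lemmas 1 and 2 and of Theorems 1–3 use only the following properties:

- $H^r$ is compactly embedded in the continuous functions.
- $H^r$ is an interpolation space between $L^2$ and $H^m$, and $H^m$ is dense in it.
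- The square root of $\|h\|_G^2$ plus the penalty is an equivalent norm on $H^m$.
- The penalty vanishes exactly on the polynomials of degree less than $m$.

All of these hold here. In (2) and (6), $m$ is replaced by the dimension of that polynomial space. The design is unisolvent for large $n$ by Lemma 1(a).

It remains to bound $\rho_n$, for which we use a standard trace argument. Place $\bar\Omega$ inside a cube, extend functions periodically, and expand in Fourier series. This gives
$$K/n\le C\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-r}w_\xi w_\xi^*,$$
where the $w_\xi\in\mathbb C^n$ are unit vectors. Removing the $j$ lowest frequencies changes the right-hand side by rank at most $j$, and leaves trace at most $Cj^{1-2r/d}$. So the $2j$th largest eigenvalue of $K/n$ is at most $Cj^{-2r/d}$, and the largest is at most $C$. Therefore
$$\rho_n\ge\det(K/n)^{-1/n}\ge C^{-1}(n!)^{2r/(dn)}\ge C^{-1}n^{2r/d}.$$
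The two stated orders follow from (3), (4) and (6).

Finally, let $r=m$ and suppose the points are separated as stated. Lemma 1(a) and comparison with disjoint bumps give $v^TMv\le Cn^{2m/d-1}|v|^2$. Hence $\rho_n\le Cn^{2m/d}$, and (4) shows that the second order is attained. ∎
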